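# Strong Coordination over Noisy Multiple-Access Channels with Blind Cribbing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong coordination over a multiple-access channel (MAC) in which Encoder 1 cribs the input of Encoder 2, but may learn nothing new about that encoder's source $X_2$. Each encoder shares randomness with the decoder. Alphabets are finite and the decoder has no side information. Our converses hold for every MAC. Our codes work on MACs where Encoder 1 can cancel the cribbed input, such as noisy modulo-additive channels.

For every target with arbitrarily correlated sources, we determine the capacity needed on such a MAC when the shared randomness and the rate of the crib are unbounded. It equals $I(X_2;Y)$ plus the rate of simulating the output $Y$ from $X_1$ at a receiver that knows $X_2$. Two further results assume independent sources with $X_1$ uniform. For the product in a finite group, we find the whole trade-off between capacity, crib rate and shared randomness. When $X_2$ selects a permutation to apply to $X_1$, the least crib rate at the cut-set capacity is $\log|G|$, where $G$ is the group generated by the ratios of the permutations. Hiding a choice among three permutations of $d$ symbols can thus take $\log d!$ bits.

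## I. Introduction

Strong coordination [1] asks the nodes of a network to produce actions whose joint law is close in total variation to a prescribed i.i.d. law. Ramachandran, Oechtering and Skoglund [2] posed this problem over a MAC with non-causal cribbing [3]. They gave an inner bound, and an example in which cribbing saves one bit. In that example Encoder 2 transmits its source uncoded, so that Encoder 1 learns it.

In their model, Encoder 2 also shares randomness with the decoder that Encoder 1 does not have. It could therefore encrypt its input. *How much of the benefit of cribbing remains if the cribbing encoder learns nothing about the other source?* We call this *blind cribbing*.

Without cribbing, tight results are known for conditionally independent sources over noiseless or deterministic links [2], [4]. Secrecy with cribbing was considered in [5], which gives an inner bound against an external eavesdropper and trusts both encoders. The channels on which our bounds meet act as a cascade with a source at the relay, for which [6] gives inner and outer bounds without privacy. Three-party secure computation [7]–[9] also requires privacy against the receiver and uses different links. Its optimal rates are known for particular functions, including group addition [8]. We have not found the present problem in this literature.

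Several of our tools are borrowed. Randomly permuted tables [7], [10] and random group masks [11] are standard in secure computation. Compressing a ciphertext by treating the key as decoder side information is due to Johnson et al. [12]. Conditionally independent copies were used to prove information inequalities by Zhang and Yeung [13]. Matúš [14] showed that exact entropy identities can force a quasigroup to come from a group. Our group-theoretic converse applies to block codes with vanishing error and gives the exact rate.

**Main Contributions.** For an arbitrary target, we prove a lower bound on the capacity of any MAC that supports blind cribbing. The bound is tight on cancellable MACs in the limit of large crib rate and shared randomness (Theorem 1). For independent sources with $X_1$ uniform, again on cancellable MACs, we characterize the full region for group products (Theorem 2) and the least crib rate and shared randomness at the cut-set capacity for permutation targets (Theorem 3). Finally, we show that blindness removes the saving in the example of [2], while an exponential saving survives on a sufficiently noisy additive MAC when the two sources are exchanged (Section IV).

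## II. System Model

We use the model of [2] without side information, and allow $N=\lfloor\kappa n\rfloor$ channel uses for $n$ source symbols. All alphabets are finite and logarithms are binary.

A target p.m.f. $q_{X_1X_2Y}$ is given, with $n$-fold product $q^{(n)}$. Source letters of probability zero are discarded. The pairs $(X_{1i},X_{2i})$ are i.i.d. with law $q_{X_1X_2}$, and Encoder $j$ observes $X_j^n$. It shares with the decoder a key $K_j$, uniform on a set of at most $2^{nR_{0j}}$ elements. The two keys and the source pair are mutually independent. The MAC $p(\tilde y|\tilde x_1,\tilde x_2)$ is memoryless.

**Definition 1.** A *code* consists of randomized maps
$$p(\tilde x_2^N|x_2^n,k_2),\qquad p(\tilde x_1^N|x_1^n,k_1,\tilde x_2^N),\qquad p(y^n|\tilde y^N,k_1,k_2).$$

**Definition 2.** A pair $(R_{01},R_{02})$ is *achievable with blind cribbing* if some sequence of codes satisfies
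$$\|p_{X_1^nX_2^nY^n}-q^{(n)}\|_1\to0,\tag{1}$$
$$\tfrac1n I(\tilde X_2^N;X_2^n|X_1^n)\to0.\tag{2}$$

"Achievable" has this meaning throughout. The converses need only the weak condition (2). In all our codes, $\tilde X_2^N$ is exactly independent of $(X_1^n,X_2^n)$.

Three channel parameters appear, each measured per source symbol:
$$L=\kappa\log|\tilde{\mathcal X}_2|,\qquad C=\kappa\max I(\tilde X_1,\tilde X_2;\tilde Y),\qquad C_1=\kappa\max I(\tilde X_1;\tilde Y|\tilde X_2).$$
The maxima are over joint input laws. We call $L$ the *crib rate* and $C$ the *capacity*.

**Definition 3.** A MAC is *cancellable* if the set of output laws $\{p(\cdot|\tilde x_1,\tilde x_2):\tilde x_1\in\tilde{\mathcal X}_1\}$ does not depend on $\tilde x_2$.

An example is $\tilde Y=\tilde X_1+\tilde X_2+\tilde Z$ over a finite abelian group, with independent noise $\tilde Z$ and with $\tilde X_2$ confined to any nonempty subset. On a cancellable MAC, Encoder 1 faces the same point-to-point channel whatever it cribs. Hence Encoder 2 can pass it a message of any rate below $L$ without error. At the same time, Encoder 1 can send the decoder a message of any rate below $C$ with vanishing maximal error. Our codes use the channel only in this way.

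## III. Main Results

First drop condition (2), and call the result *plain cribbing*. The cut-set bound requires $C\ge I(X_1,X_2;Y)$. On a cancellable MAC with $L>H(X_2)$ and enough shared randomness, strict inequality suffices: Encoder 2 discloses its source and Encoder 1 applies the reverse Shannon theorem [15].

To describe what replaces this threshold, define
$$\Gamma=\min I(U;X_1|X_2).\tag{3}$$
The minimum is over p.m.f.s $q(x_1,x_2)p(u|x_1)p(y|u,x_2)$ with marginal $q_{X_1X_2Y}$ and $|\mathcal U|\le|\mathcal X_1||\mathcal X_2||\mathcal Y|+2$. This is the one-way rate of simulating $Y$ at a receiver that knows $X_2$, with unlimited shared randomness [16].

**Theorem 1 (Capacity Needed for an Arbitrary Target).** *Fix any $q_{X_1X_2Y}$.*

*(a) If some rate pair is achievable on a MAC, then*
$$C\ge I(X_2;Y)+\Gamma\qquad\text{and}\qquad C_1\ge\Gamma.\tag{4}$$

*(b) For each $\eta>0$ there is a finite $L_0=L_0(q,\eta)$ such that some rate pair is achievable on every cancellable MAC with $L\ge L_0$ and $C\ge I(X_2;Y)+\Gamma+\eta$.*

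In this limit, blindness costs exactly $\Gamma-I(X_1;Y|X_2)$ in capacity. Encoder 1 pays the rate $\Gamma$ of a description addressed to Encoder 2, although no link runs in that direction. The proof is in Section V.

Our $L_0$ grows as $\eta$ decreases. The next two theorems give exact answers at finite crib rates.

**Theorem 2 (Tight Characterization for Group Products).** *Let $X_1$ be uniform on a finite group $G$, let $X_2\in G$ be independent of $X_1$ with any law, and let $Y=X_2\cdot X_1$. If $(R_{01},R_{02})$ is achievable on a MAC, then*
$$\min\{L,R_{02}\}\ge H(X_2\cdot V|T),\tag{5a}$$
$$C\ge\log|G|+H(X_2\cdot V|T)-H(V|T)\tag{5b}$$
*for some $(T,V)$ independent of $X_2$, with $V\in G$ and $|\mathcal T|\le2$. Conversely, if the MAC is cancellable and both inequalities are strict for some such $(T,V)$, then $(0,R_{02})$ is achievable.*

Here $V$ is a mask that Encoder 1 applies to its source, and $T$ is a time-sharing variable. With constant $V$, Encoder 1 forwards an encrypted description of $X_2$. With uniform $V$, it forwards nothing extra, but the crib rate must be $\log|G|$.

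Call $q$ a *permutation target* if $X_1$ is uniform on $[1:d]$, $X_2$ is independent of $X_1$, and $Y=\pi_{X_2}(X_1)$ for permutations $\pi_x$ of $[1:d]$. The cut-set capacity is then $\log d$. Define the group
$$G=\langle\pi_x^{-1}\pi_{x'}:x,x'\in\mathcal X_2\rangle.$$

**Theorem 3 (Crib Rate at the Cut-Set Capacity).** *Fix a permutation target.*

*(a) On a cancellable MAC with $C>\log d$, the pair $(0,R_{02})$ is achievable whenever $\min\{L,R_{02}\}>\log|G|$.*

*(b) For each $\eta>0$ there is $\delta>0$ such that, on every MAC with $C\le\log d+\delta$, every achievable pair satisfies*
$$\min\{L,R_{02}\}\ge\log|G|-\eta.$$

The threshold depends on the law of $X_2$ only through its support, and it can far exceed both source entropies. If $X_2$ selects the identity, $(1\,2)$ or $(1\,2\cdots d)$, then $G$ is the symmetric group. Plain cribbing needs a crib rate of at most $\log3$, while blind cribbing needs $\log d!$.

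Now suppose that the $\pi_x$ are the rows of a Latin square and $X_2$ is uniform. For a fixed $x_0$, the $d$ permutations $\pi_{x_0}^{-1}\pi_x$ are distinct, so $|G|\ge d$. Equality holds exactly when they form a group, which then acts regularly. Thus blind cribbing attains the plain-cribbing point $L=C=\log d$ *if and only if the square is a group table*, up to relabelling of rows, columns and symbols.

Theorems 2 and 3 are proved in Sections VI and VII. We do not determine the trade-off at finite $L$ for general targets, and we do not claim tightness on MACs that are not cancellable.

## IV. Examples: When Blind Cribbing Helps

Consider the MAC $\tilde Y=\tilde X_1\oplus\tilde X_2\oplus\tilde Z$ with $\tilde Z\sim\mathrm{Bern}(\theta)$ and $\theta<1/2$. Here $L=\kappa$ and $C=\kappa(1-h(\theta))$, where $h$ is the binary entropy. With unconstrained key rates, let $C_{\rm plain}$, $C_{\rm blind}$ and $C_{\rm none}$ be the infima of $C$ over feasible $\kappa$ with plain, blind and no cribbing. Then
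$$C_{\rm plain}\le C_{\rm blind}\le C_{\rm none}.\tag{6}$$
For the second inequality, let Encoder 2 add a uniform dither from its key, which the decoder subtracts.

As $\theta\to1/2$ we have $L/C\to\infty$. So Theorem 1 gives, for every target,
$$C_{\rm blind}\to I(X_2;Y)+\Gamma,\qquad\text{while}\qquad C_{\rm plain}\to I(X_1,X_2;Y).\tag{7}$$

**Example 1.** One encoder holds a table of $k\ge2$ independent fair bits, and the other an independent uniform index. The output $Y$ is the indexed bit. The example of [2] is the case $k=2$ with the table at Encoder 1.

**Proposition 1.** *In Example 1, $C_{\rm none}\ge k$ for every $\theta$. As $\theta\to1/2$, the other two quantities have the following limits.*

| Table held by | $\lim C_{\rm plain}$ | $\lim C_{\rm blind}$ |
|---|---|---|
| Encoder 1 | $1$ | $k$ |
| Encoder 2 | $1$ | between $\log k$ and $\log k+1/k$ |

*Proof.* In both cases $\Gamma=H(X_1)$, by the argument of [2, Proposition 1]. Indeed, suppose two values of $X_1$ are possible given $U=u$. Some $x_2$ gives them different outputs, and $X_2$ is independent of $(U,X_1)$. Then $p(\cdot|u,x_2)$ would equal two different point masses.

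In the first case $I(X_2;Y)=0$. In the second, let $\omega$ be the fraction of ones in the table. Since $h(\omega)\ge4\omega(1-\omega)$,
$$I(X_2;Y)=1-\mathbb E\,h(\omega)\le\mathbb E(1-2\omega)^2=1/k.$$
Now apply (7). By the symmetry of the channel, $C_{\rm none}$ is the same in both cases. It is at least $k$ by (4) and (6). ∎

On the perfect channel $\tilde Y=(\tilde X_1,\tilde X_2)$ used in [2], with $\kappa=1$, the bound $C_1\ge\Gamma$ reads $\log|\tilde{\mathcal X}_1|\ge2$. So the bit saved there cannot be saved blindly. This is the familiar obstruction to single-server private information retrieval [17]. The second row shows that an exponential saving is nevertheless possible with no disclosure.

**Example 2.** For a permutation target, Theorem 3 gives a sharp noise threshold:
$$C_{\rm blind}=\log d\quad\Longleftrightarrow\quad(1-h(\theta))\log|G|\le\log d.$$
Take $d=3$ and the three permutations listed after Theorem 3. Then $C_{\rm plain}=\log3$ for every $\theta$. Blindness costs nothing exactly when $\theta\ge\theta^*$, where $1-h(\theta^*)=\log3/\log6$, so $\theta^*\approx0.076$.

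**Example 3.** Let $Y=X_1\oplus X_2$ with $X_1$ fair and $X_2\sim\mathrm{Bern}(p)$ independent. If $H(V|T)=h(\alpha)$, Mrs. Gerber's lemma [18] states that $H(X_2\oplus V|T)\ge h(\alpha*p)$, where $\alpha*p=\alpha(1-p)+(1-\alpha)p$. Equality holds for constant $T$. So (5) reduces to
$$\min\{L,R_{02}\}\ge h(\alpha*p),\qquad C\ge1+h(\alpha*p)-h(\alpha)$$
for some $\alpha\in[0,1/2]$.

## V. Proof of Theorem 1

We use two known results.

**Lemma 1** ([16, Theorem 1] with one round; also [4, Theorem 3] with one encoder). *Let $D-S_1-S_2$ be a Markov chain on finite alphabets. A sender observes $S_1^b$ and a receiver observes $S_2^b$, where the pairs are i.i.d. Given a message of any rate above $I(D;S_1|S_2)$ and shared randomness of a large enough finite rate, the receiver can produce $\hat D^b$ such that the total variation between the laws of $(S_1^b,S_2^b,\hat D^b)$ and the i.i.d. triple $(S_1^b,S_2^b,D^b)$ tends to zero.*

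**Lemma 2** (Carathéodory–Fenchel). *Let $\mathcal P$ be a compact set of p.m.f.s and let $\phi:\mathcal P\to\mathbb R^s$ be continuous. The finite averages $\sum_tp(t)\phi(P_t)$ with $P_t\in\mathcal P$ form a compact set. Each can be written with $s+1$ terms, and with $s$ terms if $\mathcal P$ is connected.*

### Achievability

Take $U$ attaining (3). By functional representation, $Y$ is a function of $(U,\Xi,X_2)$ for a finite $\Xi$ independent of $(U,X_1,X_2)$. Replace $U$ by $(U,\Xi)$. We then have
$$U-X_1-X_2,\qquad Y=g(U,X_2),\qquad I(U;X_1|X_2)=\Gamma.$$
We work with sub-blocks of a fixed length $\ell$.

*An injective labelling.* For each $(x_2^\ell,y^\ell)$, list all $u^\ell$ with $g(u_i,x_{2i})=y_i$ for every $i$, in non-increasing order of $p(u^\ell|x_2^\ell)$. Let $\psi_{x_2^\ell}(u^\ell)$ consist of $y^\ell$ and the position of $u^\ell$ in this list. Each $\psi_{x_2^\ell}$ is an injection from $\mathcal U^\ell$ into $\mathcal Z=\mathcal Y^\ell\times[1:|\mathcal U|^\ell]$. Put
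$$Z=\psi_{X_2^\ell}(U^\ell)=(Y^\ell,J).$$

The ordering gives $J\le1/p(U^\ell|X_2^\ell,Y^\ell)$. Comparing the law of $J$ with the p.m.f. proportional to $1/j$ yields
$$H(J)\le\mathbb E\log J+\lambda_\ell\le\ell H(U|X_2,Y)+\lambda_\ell,\qquad\lambda_\ell=\log(1+\ell\ln|\mathcal U|).$$
By injectivity, $H(Z|X_1^\ell,X_2^\ell)=\ell H(U|X_1)$. Also $H(U|X_2,Y)=H(U|X_2)-H(Y|X_2)$. Therefore
$$\begin{aligned}I(Z;X_1^\ell,X_2^\ell)&\le\ell\,[H(Y)+H(U|X_2,Y)-H(U|X_1)]+\lambda_\ell\\&=\ell\,[I(X_2;Y)+\Gamma]+\lambda_\ell.\end{aligned}\tag{8}$$

*The crib.* For each sub-block, $K_2$ supplies an independent uniform permutation $\Pi$ of $\mathcal Z$. Encoder 2 passes to Encoder 1 the table of the map
$$F=\Pi\circ\psi_{X_2^\ell}.$$
For every value of the sources, $F$ is uniform over the injections $\mathcal U^\ell\to\mathcal Z$. So the crib is exactly independent of the sources. Any $L_0>|\mathcal U|^\ell\log(|\mathcal U||\mathcal Y|)$ accommodates the tables.

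*The transmission.* Let $D=F(U^\ell)=\Pi(Z)$. Since $U^\ell$ is drawn from $X_1^\ell$ alone, we have $D-(F,X_1^\ell)-(\Pi,X_2^\ell)$. Since $F$ is a function of $(\Pi,X_2^\ell)$, and $\Pi$ is independent of $(Z,X_1^\ell,X_2^\ell)$,
$$I(D;F,X_1^\ell|\Pi)=I(Z;F,X_1^\ell|\Pi)\le I(Z;X_1^\ell,X_2^\ell).\tag{9}$$

Choose $\ell$ with $\lambda_\ell/\ell<\eta$. Apply Lemma 1 across the sub-blocks, with $S_1=(F,X_1^\ell)$, $S_2=\Pi$ and shared randomness $K_1$. By (8) and (9), the message rate per source symbol can be taken below $C$. The decoder outputs the first component of $\Pi^{-1}(\hat D)$ in each sub-block.

Under both the simulated and the i.i.d. law, $X_2^n$ is conditionally independent of the receiver's sequence given $(S_1^b,S_2^b)$, and has the same conditional law. So adjoining $X_2^n$ leaves the total variation unchanged. Under the i.i.d. law the output has exactly the target distribution, and (1) follows.

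If $\ell$ does not divide $n$, Encoder 2 completes the last sub-block with simulated source pairs and includes their first components in the crib. This costs $O(1)$ bits. ∎

### Converse

Write $A=\tilde X_2^N$, $K=K_2$ and $M=(\tilde Y^N,K_1)$. Every code induces a p.m.f. of the form
$$q^{(n)}(x_1^n,x_2^n)\,p(k)\,p(a|x_2^n,k)\,p(m|a,x_1^n)\,p(y^n|m,k).\tag{10}$$
The key $K_1$ is independent of $(A,X_1^n,X_2^n)$ and the channel is memoryless. Hence
$$I(M;A,X_1^n)\le I(\tilde X_1^N,\tilde X_2^N;\tilde Y^N)\le nC,\tag{11}$$
$$I(M;X_1^n|A,X_2^n)\le I(\tilde X_1^N;\tilde Y^N|\tilde X_2^N)\le nC_1.\tag{12}$$
By (10) and (11),
$$\begin{aligned}nC&\ge I(M;K,X_2^n,A,X_1^n)\\&\ge I(M;X_2^n|K)+I(M;X_1^n|K,A,X_2^n)\\&\overset{(a)}=I(M,K;X_2^n)+I(M;X_1^n|A,X_2^n)\\&\ge\sum_iI(Y_i;X_{2i})+I(M;X_1^n|A,X_2^n).\end{aligned}\tag{13}$$
Step (a) holds because $K$ is independent of $X_2^n$, and is independent of $(X_1^n,M)$ given $(A,X_2^n)$.

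As in two-way source coding [19], set $U_i=(M,A,X_1^{i-1},X_{2,i+1}^n)$. The chain $A-X_2^n-X_1^n$ gives
$$\begin{aligned}I(M;X_1^n|A,X_2^n)&=nH(X_1|X_2)-H(X_1^n|M,A,X_2^n)\\&\ge nH(X_1|X_2)-\sum_iH(X_{1i}|X_{2i},U_i).\end{aligned}\tag{14}$$
Condition (2) and the chain $M-(A,X_1^n)-X_2^n$ give
$$o(n)=I(M,A;X_2^n|X_1^n)\ge nH(X_2|X_1)-\sum_iH(X_{2i}|X_{1i},U_i).\tag{15}$$

Next, sum (10) over $k$ and fix $(m,a,x_1^{i-1},x_{2,i}^n)$. What remains is a function of $x_{1,i}^n$ times a function of $(x_2^{i-1},y^n)$. Thus
$$Y_i-(U_i,X_{2i})-X_{1i}.\tag{16}$$

Let $Q$ be uniform on $[1:n]$ and independent of everything else. By (16), the conditional laws of $(X_{1Q},X_{2Q},Y_Q)$ given $(U_Q,Q)$ lie in the compact set $\mathcal P$ of p.m.f.s with $I(X_1;Y|X_2)=0$. By (1), their average tends to $q$, and $\frac1n\sum_iI(Y_i;X_{2i})\to I(X_2;Y)$.

Apply Lemma 2, with $\phi$ recording all but one entry of the p.m.f., together with $H(X_1|X_2)$ and $H(X_2|X_1)$. A subsequential limit gives a variable $U$ within the cardinality bound of (3), with marginal $q$ and with $Y-(U,X_2)-X_1$. By (15), $I(U;X_2|X_1)=0$, so $U$ is admissible in (3). By (12)–(14),
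$$\Gamma\le I(U;X_1|X_2)\le\min\{C-I(X_2;Y),\,C_1\}.\qquad∎$$

## VI. Achievability Proofs of Theorems 2 and 3

*Theorem 2.* By time sharing it suffices to treat constant $T$. Let $V^n$ be i.i.d. and independent of the sources, and put $S_i=X_{2i}\cdot V_i$. Then $H(S|X_2)=H(V)$. Fix $\epsilon>0$ and let $\rho=\max\{H(V)-\epsilon,0\}$.

Bin $S^n$ at random by two maps $\beta_1$ and $\beta_2$, of rates $\rho$ and $H(S)-\rho+\epsilon$. A random bin index of rate below $H(S|X_2)$ is asymptotically uniform and independent of $X_2^n$, in expected total variation [20, Theorem 1]. The same is trivially true when $\rho=0$. The two rates sum to more than $H(S)$. So we can fix maps for which this uniformity holds and $S^n$ is recoverable from its two indices with vanishing error.

Take a maximal coupling conditionally on $X_2^n$. It adjoins to $(X_2^n,V^n)$ a variable $K'$ that is exactly uniform and independent of $X_2^n$, with $\Pr[K'\ne\beta_1(S^n)]\to0$. Let $K_2=(K',K'')$, where $K''$ is an independent one-time pad for $\beta_2$. The code is as follows.

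1. Encoder 2 draws $V^n$ from its conditional law given $(X_2^n,K')$. It passes on an almost lossless description of $V^n$ of rate $H(V)+\epsilon$, together with the padded index $\beta_2(S^n)+K''$.
2. Encoder 1 sends the padded index and the symbols $V_i^{-1}\cdot X_{1i}$.
3. The decoder recovers $S^n$ from $K'$ and $\beta_2(S^n)$. It outputs $S_i\cdot V_i^{-1}\cdot X_{1i}=X_{2i}\cdot X_{1i}$.

The error probability vanishes, which gives (1). The coupling preserves the law of $(X_2^n,V^n)$ and the pad is fresh, so the crib is exactly independent of the sources. The crib has rate at most $H(S)+3\epsilon$, and the key has rate $H(S)+\epsilon$. The message to the decoder has rate at most $\log|G|+H(S)-H(V)+2\epsilon$. Taking $\epsilon$ small completes the proof. ∎

*Theorem 3(a).* Fix $x_0\in\mathcal X_2$. For each symbol, let the key $\Sigma$ be uniform on the coset $\pi_{x_0}G$. Encoder 2 passes on $\Sigma^{-1}\pi_{X_2}$, which is uniform on $G$ for every value of $X_2$. Encoder 1 applies this permutation to $X_1$ and sends the result. The decoder applies $\Sigma$. ∎

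## VII. Converse Proofs of Theorems 2 and 3

One run of Encoder 1 tests the crib on only one sequence $X_1^n$. We obtain stronger bounds by running it several times against the same crib.

**Lemma 3.** *Suppose $(R_{01},R_{02})$ is achievable on a MAC for a permutation target. For every integer $r\ge1$ there is a finite pair $(T,V)$, independent of $X_2$ and with $V$ uniform on $[1:d]^r$, such that*
$$\min\{L,R_{02}\}\ge H(S|T),\qquad r(C-\log d)\ge I(S;X_2|T).\tag{17}$$
*Here $S=\pi_{X_2}(V)$, with the permutation applied to each coordinate.*

*Proof.* Use the notation of (10). Since the sources are independent, $X_1^n$ is independent of $(A,K,X_2^n)$. So (2) says that $I(A;X_2^n)=o(n)$.

Given $(A,K,X_2^n)$, draw $r$ independent copies of $(X_1^n,M)$. Let $\mathbf M$ collect the copies of $M$, let $V_i$ collect the copies of $X_{1i}$, and put $S_i=\pi_{X_{2i}}(V_i)$. Then $V^n$ is uniform and independent of $A$, and
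$$(V^n,\mathbf M)-A-(K,X_2^n).\tag{18}$$
Each copy can be decoded with vanishing error, so Fano's inequality gives
$$H(S^n|\mathbf M,K)=o(n).\tag{19}$$
Since $(S^n,X_2^n)$ determines $V^n$, (18) and (19) imply
$$H(V^n|\mathbf M,A)=H(V^n|\mathbf M,A,K,X_2^n)=o(n).\tag{20}$$

The copies of $M$ are independent given $(A,V^n)$, and each depends only on $A$ and its own copy of $X_1^n$. So (11) and (20) give
$$rnC\ge I(\mathbf M;A,V^n)=I(\mathbf M;A)+rn\log d-o(n).\tag{21}$$
On the other hand,
$$\begin{aligned}I(\mathbf M;A)&\overset{(a)}\ge I(\mathbf M;X_2^n|K)\overset{(b)}=I(\mathbf M,K;X_2^n)\\&\overset{(c)}\ge I(\mathbf M,S^n;X_2^n)-o(n)\ge I(S^n;X_2^n|\mathbf M)-o(n).\end{aligned}\tag{22}$$
Here (a) uses (18), (b) uses the independence of $K$ and $X_2^n$, and (c) uses (19).

For the crib rate, (20) and (22) yield
$$\begin{aligned}nL\ge H(A)&\ge I(\mathbf M;A)+I(A;V^n|\mathbf M)\\&\ge I(S^n;X_2^n|\mathbf M)+H(V^n|\mathbf M,X_2^n)-o(n)\\&=H(S^n|\mathbf M)-o(n).\end{aligned}\tag{23}$$
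The last step holds because $V^n$ and $S^n$ determine each other given $X_2^n$. For the key, (19) yields
$$nR_{02}\ge I(K;S^n|\mathbf M)=H(S^n|\mathbf M)-o(n).\tag{24}$$

We single-letterize in the manner of [21]. With $T_i=(\mathbf M,V^{i-1},X_2^{i-1})$, the chain rule gives
$$H(S^n|\mathbf M)\ge\sum_iH(S_i|T_i),\qquad H(S^n|\mathbf M,X_2^n)\le\sum_iH(S_i|T_i,X_{2i}).$$
Hence $I(S^n;X_2^n|\mathbf M)\ge\sum_iI(S_i;X_{2i}|T_i)$. Moreover,
$$\sum_iI(T_i,V_i;X_{2i})\le I(\mathbf M,V^n;X_2^n)\le I(A;X_2^n)=o(n).\tag{25}$$

Apply Lemma 2 to the conditional laws of $(V_Q,X_{2Q})$ given $(T_Q,Q)$, with $\phi$ recording the p.m.f., $H(S)$, $H(S|X_2)$ and $H(X_2|V)$. In a subsequential limit, $V$ is uniform, and (25) makes $(T,V)$ independent of $X_2$. Inequalities (21)–(24) become (17). ∎

*Converse of Theorem 2.* A group product is a permutation target with $d=|G|$. Take $r=1$ in Lemma 3. Since $I(S;X_2|T)=H(X_2\cdot V|T)-H(V|T)$, we obtain (5). Only the two conditional entropies need to be preserved, so Lemma 2 allows $|\mathcal T|\le2$. ∎

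*Theorem 3(b).* Fix $r$ with $d(1-1/d)^r\log|G|<\eta$, and suppose that no $\delta$ works. Lemma 3 then gives a sequence of pairs $(T,V)$ with $I(S;X_2|T)\to0$ and $H(S|T)<\log|G|-\eta$. Apply Lemma 2 to the conditional laws of $V$ given $T$. We obtain a pair $(T,V)$ independent of $X_2$, with $V$ uniform on $[1:d]^r$, such that
$$I(S;X_2|T)=0,\qquad H(S|T)\le\log|G|-\eta.\tag{26}$$

Let $\nu_t$ be the law of $V$ given $T=t$. By the first condition in (26), the image of $\nu_t$ under $\pi_x$ is the same for all $x$. So $\nu_t$ is invariant under every $\pi_x^{-1}\pi_{x'}$, and hence under $G$. It is therefore uniform on each orbit of $G$ in $[1:d]^r$.

If $v$ contains all $d$ symbols, only the identity fixes it, so its orbit $Gv$ has $|G|$ elements. A uniform $V$ misses some symbol with probability at most $d(1-1/d)^r$. Consequently
$$H(S|T)\ge H(S|T,X_2)=H(V|T)\ge\mathbb E\log|GV|\ge\bigl(1-d(1-1/d)^r\bigr)\log|G|.$$
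The right side exceeds $\log|G|-\eta$, which contradicts (26). ∎
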